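# The Values of the Hamiltonian Flow in Convex Hamilton-Jacobi Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian flow of convex Hamilton-Jacobi theory is set-valued. Its nonempty bounded values are determined for continuous concave-convex Hamiltonians that may depend on time. They are exactly the compact equality sets of inequalities $\varphi(x)+\psi(y)\ge\langle x,y\rangle$, with $\varphi,\psi$ closed, proper and convex, whose image under $(x,y)\mapsto x+y$ has arbitrarily small neighborhoods that are smooth balls. Topological balls suffice in every dimension but four. For the time-independent Hamiltonians of Rockafellar and Wolenski, every compact subset of $\mathbb R^n$ with such neighborhoods is realized, up to similarity, with $n+1$ state variables. The gradient of the Hamiltonian can be given any concave modulus of continuity that violates Osgood's condition. As the dimension varies, the nonempty bounded values are, up to homeomorphism, exactly the finite-dimensional cell-like continua. With the same moduli and at least two state variables, a zero initial cost can produce a value function that is nonsmooth at every positive time. In that last result, neither the restriction on the modulus nor the one on the dimension can be dropped.

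**Keywords.** Convex value functions, nonsmooth Hamiltonian dynamics, method of characteristics, funnel sections, cellular sets, Osgood condition.

**AMS subject classification.** Primary: 49L25. Secondary: 34A60, 49N15, 57N60.

## 1. Introduction

A convex initial cost $g$ and a jointly convex Lagrangian $L$ generate a value function
$$V(\tau,\xi)=\inf\Big\{g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi\Big\}\tag{1.1}$$
whose sections $V_\tau=V(\tau,\cdot)$ are convex on $\mathbb R^n$. The Hamiltonian $H(x,y)=\sup_v\{\langle v,y\rangle-L(x,v)\}$ is then concave in $x$ and convex in $y$. Its dynamics are written with subgradients in $y$ and supergradients in $x$:
$$\dot x\in\partial_yH,\qquad -\dot y\in\tilde\partial_xH.\tag{1.2}$$
Let $S_\tau(z_0)$ be the set of points reached at time $\tau$ by trajectories of (1.2) that leave $z_0$ at time $0$. Under mild growth conditions, Rockafellar and Wolenski [1] proved that
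$$\operatorname{gph}\partial V_\tau=S_\tau(\operatorname{gph}\partial g).\tag{1.3}$$

Thus the flow carries a whole subgradient graph onto a Lipschitzian manifold. What does it do to a single point? Trajectories need not be unique, and it is remarked in [1; §6] that $S_\tau(z_0)$ can be infinite and nonconvex. One might still hope that convexity makes these sets manifolds with boundary, or at least makes them path connected, especially when $H$ is continuously differentiable.

We determine how much of this is true. A nonempty bounded value of the flow obeys one restriction from convex analysis and one from differential topology. When $H$ may depend on time, there are no others. In the time-independent class of [1], every topological type allowed by these restrictions still occurs, even with $\nabla H$ Hölder continuous of every exponent below one. The pseudo-arc, a continuum containing no arc, is a value of such a flow. A circle never is.

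The same construction limits the regularity of $V$. According to [1; 7.3], $V$ is locally Lipschitz and semidifferentiable on the interior of its domain. Inheritance of further smoothness from $g$ has been studied by Goebel [2], [3], in particular for Lipschitz continuous $\nabla H$; see also Bansil and Mészáros [4]. We show that continuous differentiability of $H$ is not enough when $n\ge2$, and we identify the moduli of continuity that are.

The closest earlier work concerns ordinary differential equations with continuous right side, where the sets in question are called funnel sections. Kneser's theorem says that they are continua when no solution escapes. Pugh [5] showed that they include all connected compact polyhedra, and all continua whose complement is diffeomorphic to that of a point, but not all continua; see also Pugh and Wu [6]. Those results leave the vector field free. Here it must come from a concave-convex function, which excludes many of Pugh's examples and makes a complete classification possible.

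Several ideas are borrowed. Cellular sets were related to global attractors by Garay [7], and realized as attractors of gradient systems by Pinto de Moura, Robinson and Sánchez-Gabites [8]. Absorbing arbitrary dynamics into a convex problem through a dominant strongly convex term is familiar from Boldrin and Montrucchio [9]. The monotonicity of (1.2) is due to Rockafellar [10].

## 2. Hypotheses and Main Results

The closed unit ball of $\mathbb R^n$ is $B$, and "lsc" means lower semicontinuous. For $z=(x,y)$ put
$$\pi(z)=x+y,\qquad q(z)=\langle x,y\rangle,$$
so that
$$|\pi(z)|^2=|z|^2+2q(z)\ \ge\ 4q(z).\tag{2.1}$$
By Minty's theorem [11; 12.15], $\pi$ maps $\operatorname{gph}\partial f$ bijectively onto $\mathbb R^n$ for every proper, lsc, convex $f$.

**Basic Assumptions.**

(H1) *$H(t,x,y)$ is finite and continuous on $[0,\infty)\times\mathbb R^n\times\mathbb R^n$, concave in $x$ and convex in $y$.*

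(H2) *$H$ is independent of $t$, and for some constant $C$ and finite convex function $\vartheta$,*
$$-\vartheta(x)-C(1+|x|)|y|\ \le\ H(x,y)\ \le\ \vartheta(y)+C(1+|y|)|x|.$$

By [1; 2.3], these two conditions together describe exactly the Hamiltonians of [1]. We impose (H2) only where it is mentioned.

A set $\Sigma\subset\mathbb R^n\times\mathbb R^n$ is a *contact set* if there are proper, lsc, convex functions $\varphi,\psi$ with
$$\varphi(x)+\psi(y)\ge\langle x,y\rangle\ \text{ for all }x,y,\qquad \Sigma=\{(x,y)\mid\varphi(x)+\psi(y)=\langle x,y\rangle\}.\tag{2.2}$$
Contact sets are closed. A nonempty compact set $D\subset\mathbb R^n$ is *cellular* if each of its neighborhoods contains a homeomorphic copy of $B$ with $D$ in its interior. It is *smoothly cellular* if these copies can be taken to be *smooth balls*, that is, images of $\mathcal C^\infty$ embeddings of $B$. Cellular sets are connected.

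**Theorem 2.1** (identification of the flow values). *For $\tau>0$ and a nonempty bounded set $\Sigma\subset\mathbb R^n\times\mathbb R^n$, the following are equivalent:*

(a) *$\Sigma=S_\tau(z_0)$ for some point $z_0$ and some Hamiltonian satisfying* (H1);

(b) *$\Sigma$ is a contact set and $\pi(\Sigma)$ is smoothly cellular.*

Necessity of (b) is proved in §3 and sufficiency in §5. No growth condition is assumed in (a), and trajectories are not assumed to persist.

Neither half of (b) implies the other. The sections $\{y\mid(x,y)\in\Sigma\}$ of a contact set are convex, which rules out $\{0\}\times D$ for a nonconvex smooth ball $D$. On the other hand,
$$\Delta(K)=\{(x,x)\mid x\in K\}$$
is a contact set for every nonempty compact $K$. Take $\psi=\frac12|\cdot|^2$, and let $\varphi$ be the convex hull of the function equal to $\psi$ on $K$ and $\infty$ elsewhere. Compactness and strict convexity give $\varphi(x)=\psi(x)$ exactly when $x\in K$.

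**Corollary 2.2** (the exceptional dimension). *The word "smoothly" can be omitted from Theorem 2.1 if and only if $n\ne4$.*

So the flow detects smooth structure, although (H1) involves no differentiability. This is proved in §4.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We say $H$ is of class $\mathcal C^{1,\omega}$ if it is differentiable and, on each bounded set, $|\nabla H(z)-\nabla H(z')|\le C\omega(|z-z'|)$ for some $C$. The modulus is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. In that case Osgood's uniqueness theorem leaves at most one point in $S_\tau(z_0)$. Every other modulus allows all smoothly cellular shapes.

**Theorem 2.3** (time-independent realization). *Let $K\subset\mathbb R^n$ be smoothly cellular, and let $\omega$ be a modulus that is not Osgood. There is a Hamiltonian of class $\mathcal C^{1,\omega}$ on $\mathbb R^{n+1}\times\mathbb R^{n+1}$, satisfying* (H1) *and* (H2), *such that*
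$$S_\tau(0)=\big\{\big((\tau,\,b(\tau)X),\ (\tfrac12\kappa\tau^2,\,b(\tau)X)\big)\ \big|\ X\in K\big\}\quad\text{for all }\tau>0,\tag{2.3}$$
*where $\kappa$ is a constant and $b(\tau)>0$.*

For example, $\omega(r)$ can equal $r\log^2r$ near $0$.

A nonempty compact metric space is *cell-like* if it has the shape of a point. For a compact subset of a Euclidean space, this means that it can be contracted to a point within each of its neighborhoods [12].

**Corollary 2.4** (topological types). *A metric space is homeomorphic to a nonempty bounded value $S_\tau(z_0)$, for some $n$ and some Hamiltonian satisfying* (H1) *and* (H2), *if and only if it is compact, finite-dimensional and cell-like. The same holds if the Hamiltonian must be of class $\mathcal C^{1,\omega}$ for a given modulus that is not Osgood.*

Both results are proved in §6. They do not identify all the subsets of $\mathbb R^n\times\mathbb R^n$ that are values of time-independent flows for a fixed $n$. Example 5.2 shows that this class can be smaller than the one in Theorem 2.1.

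**Theorem 2.5** (threshold for differentiability of value functions).

(a) *Let $H$ satisfy* (H1) *and* (H2), *and let $g$ be finite, convex and differentiable. Suppose that $H$ is $\mathcal C^{1,\omega}$ for an Osgood modulus, or that $n=1$ and $H$ is $\mathcal C^1$. Then $V$ is $\mathcal C^1$ on $(0,\infty)\times\mathbb R^n$.*

(b) *Let $n\ge2$, and let $\omega$ be a modulus that is not Osgood. There is a $\mathcal C^{1,\omega}$ Hamiltonian satisfying* (H1) *and* (H2) *with the following property. For every proper, lsc, convex $g$ with $0\in\partial g(0)$ and every $\tau>0$, the set $\partial V_\tau(\tau,0,\dots,0)$ contains a ball of dimension $n-1$.*

The proof is in §7. Part (a) is in the spirit of [2], [3], and is included to show that (b) is optimal.

## 3. Restrictions on the Values of the Flow

Throughout this section (H1) holds. Write (1.2) as $\dot z\in G(t,z)$. The mapping $G$ is locally bounded, with closed graph and nonempty convex values [13; §35]. In terms of the bilinear form $[z,z']=\langle x,y'\rangle+\langle x',y\rangle$, the subgradient inequalities give
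$$[v-v',z-z']\ge0\quad\text{for }v\in G(t,z),\ v'\in G(t,z').\tag{3.1}$$
Since $\frac{d}{dt}q(z)=[\dot z,z]$, it follows as in [10] that
$$q(z(t)-z'(t))\ \text{ is nondecreasing for any two trajectories }z(\cdot),z'(\cdot).\tag{3.2}$$

**Lemma 3.1** (comparison of actions). *Let $A(z(\cdot))=\int_0^\tau(\langle\dot x,y\rangle-H(t,x,y))\,dt$. Any two trajectories over $[0,\tau]$ satisfy*
$$A(z'(\cdot))-A(z(\cdot))\ \ge\ \langle y,x'-x\rangle\big|_0^\tau .$$

**Proof.** For almost every $t$,
$$H(t,x',y')+\langle\dot x',y-y'\rangle\le H(t,x',y)\le H(t,x,y)-\langle\dot y,x'-x\rangle .$$
So the difference of the integrands is at least $\langle\dot x'-\dot x,y\rangle+\langle\dot y,x'-x\rangle$. Integrate. □

**Proposition 3.2** (the Lipschitz case). *Suppose $H$ is globally Lipschitz in $z$, uniformly for $t\in[0,\tau]$. Then $\Sigma=S_\tau(0)$ is a compact connected contact set, and $\pi(\Sigma)$ is smoothly cellular.*

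**Proof.** Since $G$ is bounded, $\Sigma$ is nonempty and compact by the existence and convergence theorems for differential inclusions [14]. By (2.1) and (3.2), $\pi$ is a homeomorphism of $\Sigma$ onto $\pi(\Sigma)$. Connectedness will therefore follow from cellularity.

*Approximation.* Mollify $H$ in $z$ at scale $1/\nu$. The resulting $H^\nu$ is concave-convex, and its flow $S^\nu_\tau$ is a $\mathcal C^\infty$ diffeomorphism. Fix $k\in\{1,2\}$ and put
$$F^\nu(u)=\pi(S^\nu_\tau(u,ku)).$$
By (2.1) and (3.2), $|F^\nu(u)-F^\nu(u')|\ge2|u-u'|$. Hence $F^\nu$ is a proper injective local diffeomorphism, and so a diffeomorphism of $\mathbb R^n$. Its inverse $\Psi^\nu$ has Lipschitz constant $\frac12$, and $F^\nu(u)-(1+k)u$ is bounded uniformly in $u$ and $\nu$. Along a subsequence, $\Psi^\nu$ converges locally uniformly to a mapping $\Psi$.

The vector field of $H^\nu$ at $(t,z)$ lies in the closed convex hull of the values of $G(t,\cdot)$ at points within $1/\nu$ of $z$. Uniform limits of trajectories of the $H^\nu$ are thus trajectories of $H$ [14; §1.4]. By the Arzelà-Ascoli theorem, for every $p\in\mathbb R^n$ some trajectory of $H$ goes from $(\Psi(p),k\Psi(p))$ to a point of $\pi^{-1}(p)$.

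Suppose a trajectory from $(u,ku)$ also ends in $\pi^{-1}(p)$. Then (2.1) and (3.2) give $k|u-\Psi(p)|^2\le0$. Consequently
$$\pi(\Sigma)=\Psi^{-1}(0).$$

*Cellularity.* We use the standard argument for limits of homeomorphisms. Let $O$ be a bounded open neighborhood of $\Psi^{-1}(0)$. Choose $\varepsilon>0$ with $|\Psi|\ge3\varepsilon$ on the boundary of $O$, and then $\nu$ with $|\Psi^\nu-\Psi|<\varepsilon$ on the closure of $O$. The smooth ball $F^\nu(\varepsilon B)=\{|\Psi^\nu|\le\varepsilon\}$ contains $\Psi^{-1}(0)$ in its interior and misses the boundary of $O$. Being connected, it lies in $O$.

*Contact.* Say that a trajectory $\gamma$ has type $k$ if it starts at a point $(u,ku)$. Denote its endpoint by $(\xi,\eta)$, and put $J_k(\gamma)=\frac k2|u|^2+A(\gamma)$. For trajectories $\gamma,\gamma'$ of types $k\le k'$, Lemma 3.1 gives
$$J_{k'}(\gamma')-J_k(\gamma)-\langle\eta,\xi'-\xi\rangle\ \ge\ \tfrac{k'-k}2|u'|^2+\tfrac k2|u'-u|^2.\tag{3.3}$$
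Define
$$f_k(x)=\sup\{J_k(\gamma)+\langle\eta,x-\xi\rangle\mid\gamma\text{ of type }k\}.$$
By (3.3) with $k=k'$, every trajectory of type $k$ has $f_k(\xi)=J_k(\gamma)$ and $\eta\in\partial f_k(\xi)$. We have seen that $\pi$ maps the endpoints of these trajectories onto $\mathbb R^n$. By Minty's theorem, they fill $\operatorname{gph}\partial f_k$.

Taking $k=1$, $k'=2$ in (3.3) now gives $f_1\le f_2$ on $\operatorname{dom}\partial f_2$. This set contains $\operatorname{ri}\operatorname{dom}f_2$, so $f_1\le f_2$ everywhere. Thus $\varphi=f_2$ and $\psi=f_1^*$ satisfy the inequality in (2.2). Equality holds at $(\xi,\eta)$ exactly when
$$f_1(\xi)=f_2(\xi),\qquad\eta\in\partial f_1(\xi).$$
Points of $\Sigma$ have these properties, since a trajectory from the origin has both types. Conversely, these properties imply $\eta\in\partial f_2(\xi)$. Then trajectories $\gamma,\gamma'$ of types $1,2$ end at $(\xi,\eta)$, with $J_1(\gamma)=J_2(\gamma')$. By (3.3) both start at the origin, so $(\xi,\eta)\in\Sigma$. □

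**Proof of Theorem 2.1, (a) ⇒ (b).** Both (H1) and (b) are preserved by translations, so take $z_0=0$. Fix a trajectory $\bar z(\cdot)$ over $[0,\tau]$ from the origin. Choose $r$ so that this trajectory and $\Sigma$ lie in $\{|z|\le r\}$. Let $M$ bound $G$ for $t\le\tau$ and $|z|\le r+1$.

For $R>r+1$, let $\ell$ be a Lipschitz constant for the functions $H(t,\cdot)$, $t\le\tau$, on $RB\times RB$. Put
$$H_R(t,x,y)=\max_{x'\in RB}\ \min_{y'\in RB}\big\{H(t,x',y')-\ell|x-x'|+\ell|y-y'|\big\}.$$
The inner minimum is convex in $y$ and jointly concave in $(x,x')$. Hence $H_R$ satisfies the hypotheses of Proposition 3.2. It agrees with $H$ on $[0,\tau]\times RB\times RB$.

Let $z(\cdot)$ be a trajectory of either $H$ or $H_R$ with $z(0)=0$ and $|z(\tau)|\le r+1$. Put $\delta=z-\bar z$. For a unit vector $e$, apply (3.1) at the points $z(t)$ and $\bar z(t)+e$:
$$[\dot z,e]\le[\dot z,\delta]+M(|\delta|+1)\le[\dot\delta,\delta]+M(2|\delta|+1).$$
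Maximizing over $e$ gives
$$|\dot\delta|\le\tfrac d{dt}q(\delta)+2M(|\delta|+1).$$
By (3.2), $q(\delta(t))\le q(\delta(\tau))\le(2r+1)^2$. Gronwall's inequality therefore bounds $|z(t)|$ by a constant independent of $R$.

Take $R$ larger than this constant. Then $H$ and $H_R$ have the same trajectories from the origin to $\{|z|\le r+1\}$. The flow value $\Sigma_R$ for $H_R$ thus satisfies
$$\Sigma_R\cap\{|z|\le r+1\}=\Sigma\subset\{|z|\le r\}.$$
Since $\Sigma_R$ is connected, it equals $\Sigma$. Proposition 3.2 yields (b). □

## 4. Elaboration of the Cellularity and Contact Conditions

We use the disc theorem of Palais and Cerf [15] in the following form. In a connected oriented $n$-manifold without boundary, any smooth closed $n$-ball can be carried onto any other by a compactly supported diffeomorphism. The next lemma is the smooth version of an argument of Brown [16].

**Lemma 4.1** (collapsing a cellular set). *If $D\subset\operatorname{int}rB$ is smoothly cellular, there is a diffeomorphism $\Theta:\mathbb R^n\setminus D\to\mathbb R^n\setminus\{0\}$ with $\Theta(p)=p$ for $|p|\ge r$.*

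**Proof.** Choose smooth balls with $D_0=rB$, $D_j\subset\operatorname{int}D_{j-1}$ and $\bigcap D_j=D$. Let $\Theta_0$ be the identity. Suppose the diffeomorphism $\Theta_{j-1}$ of $\mathbb R^n$ takes $D_{j-1}$ onto $2^{1-j}D_0$. Follow it by a diffeomorphism, supported in $\operatorname{int}2^{1-j}D_0$, that takes $\Theta_{j-1}(D_j)$ onto $2^{-j}D_0$. Call the result $\Theta_j$.

Outside $D_j$ we have $\Theta_i=\Theta_j$ for all $i\ge j$. The limit therefore maps $\mathbb R^n\setminus D_j$ diffeomorphically onto $\mathbb R^n\setminus2^{-j}D_0$ for every $j$. □

**Proof of Corollary 2.2, given Theorem 2.1.** We need three published facts.

- A compact set $D\subset\mathbb R^n$ is cellular if and only if its complement $U$ in the sphere $\mathbb R^n\cup\{\infty\}$ is homeomorphic to $\mathbb R^n$ [16].
- For $n\ne4$, a smooth manifold homeomorphic to $\mathbb R^n$ is diffeomorphic to it; see [17], [18].
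- Some open subset of $\mathbb R^4$ is homeomorphic but not diffeomorphic to $\mathbb R^4$ [18; Chapter 9].

Let $n\ne4$, let $D$ be cellular, and let $O\subset\mathbb R^n$ be an open neighborhood of $D$. The complement of $O$ in the sphere is compact in $U$, so it lies in the interior of a smooth ball in $U$. By the disc theorem, a diffeomorphism of the sphere takes this ball to a hemisphere. The closure of its complement is therefore a smooth ball, which lies in $O$ and contains $D$ in its interior.

For $n=4$, choose an open subset $U\ni\infty$ of the sphere that is homeomorphic but not diffeomorphic to $\mathbb R^4$. Its complement $D$ is cellular. If $D$ were smoothly cellular, $\Theta$ would extend to a diffeomorphism of $U$ onto the sphere minus a point, which is impossible. The contact set $\Delta(\frac12D)$ has projection $D$, so it is not a flow value. □

Call a point $(x,y)\in\operatorname{gph}\partial f$ *smooth* if the convex function $f$ is $\mathcal C^\infty$ with positive definite Hessian near $x$. By the inverse function theorem, this is equivalent to the same property of $f^*$ near $y$. No other point of the graph shares either coordinate with a smooth point.

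The next lemma smooths a subgradient graph everywhere outside a contact set. For related approximation results see Azagra [19]. We argue directly because the whole contact set must be retained.

**Lemma 4.2** (smoothing outside a contact set). *For every nonempty compact contact set $\Sigma$ there are a finite convex function $f$ and a number $R>0$ such that:*

(a) *$\Sigma\subset\operatorname{gph}\partial f$, and all other points of this graph are smooth;*

(b) *$\Sigma\subset\frac R2B\times\frac R2B$, and $f(x)=f^*(x)=\frac12|x|^2$ for $|x|\ge R/2$.*

**Proof.** Choose $r$ with $\Sigma\subset rB\times rB$. In (2.2) we may set $\varphi$ and $\psi$ equal to $\infty$ outside $rB$. Then $f_1=\psi^*$ is finite, $f_1\le\varphi$, and
$$\Sigma=\{(x,y)\mid x\in K,\ y\in\partial f_1(x)\},\qquad K=\{\varphi=f_1\}.$$
Fix $c>\max_{rB}f_1$ and $d=n+1$. Consider the compact convex subsets of $\mathbb R^d$
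$$C_-=\{(x,s)\mid\varphi(x)\le s\le c\},\qquad C_+=\{(x,s)\mid |x|\le r+1,\ f_1(x)\le s\le c+1\}.$$
We have $C_-\subset C_+$, and $C_-$ meets the boundary of $C_+$ exactly in $E=\{(x,f_1(x))\mid x\in K\}$. Let $\sigma_\pm$ be their support functions.

Choose a $\mathcal C^\infty$ function $\theta$ that vanishes on $(-\infty,0]$ and has $\theta''>0$ on $(0,\infty)$. With integrals over the unit sphere of $\mathbb R^d$, define
$$\alpha(w)=\int\theta\big(\langle e,w\rangle-\sigma_-(e)\big)\,de,\qquad\beta(w)=\Big(\int\big(\sigma_+(e)-\langle e,w\rangle\big)^{-d}de\Big)^{-1/d}.$$
The function $\alpha$ is $\mathcal C^\infty$, convex and nonnegative, and vanishes exactly on $C_-$. Its Hessian $\int\theta''(\cdots)\,ee^{T}de$ is positive definite outside $C_-$.

On $\operatorname{int}C_+$ the function $\beta$ is positive and $\mathcal C^\infty$, and it is concave by the reverse Minkowski inequality. At a boundary point $w$ with outer unit normal $e_0$,
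$$0\le\sigma_+(e)-\langle e,w\rangle\le(\operatorname{diam}C_+)\,|e-e_0|,$$
so the integral diverges. By Fatou's lemma, $\beta$ extends continuously by $0$ to the boundary.

The set $C_0=\{w\in C_+\mid\alpha(w)\le\beta(w)\}$ is compact and convex, contains $C_-$, and meets the boundary of $C_+$ exactly in $E$. Take $w\in E$ and $w'\in\operatorname{int}C_+$. At $w+\varepsilon(w'-w)$ we have $\alpha=O(\varepsilon^2)$ and $\beta\ge\varepsilon\beta(w')$. This has two consequences: $C_0$ and $C_+$ have the same normal cone at $w$, and $\alpha-\beta$ takes negative values.

Every other boundary point of $C_0$ lies in $\operatorname{int}C_+$ and has $\alpha=\beta>0$. There $\alpha-\beta$ has positive definite Hessian. Its gradient is nonzero, because it is convex and takes negative values.

Let $f_0(x)=\inf\{s\mid(x,s)\in C_0\}$, which is proper, lsc and convex. Then $y\in\partial f_0(x)$ means that $(y,-1)$ is normal to $C_0$ at $(x,f_0(x))$. For $x\in K$ we get $\partial f_0(x)=\partial f_1(x)$. All other points of $\operatorname{gph}\partial f_0$ are smooth, by the implicit function theorem applied to $\alpha-\beta$. Thus $f_0$ has property (a).

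It remains to adjust the behavior at infinity. Since $\operatorname{dom}f_0$ is bounded, $f_0^*$ is finite and Lipschitz. Let $K^*$ be the projection of $\Sigma$ on the $y$-space. By (a), $\Sigma$ consists of all graph points with $y\in K^*$, and $f_0^*$ is $\mathcal C^\infty$ with positive definite Hessian outside $K^*$.

Choose a convex $\mathcal C^\infty$ function $\mu$ with $\mu(s)=|s|$ for $|s|\ge1$. Put $m(s,s')=\frac12(s+s'+\mu(s-s'))$ and
$$h(y)=m\big(f_0^*(y)+c',\ \tfrac12|y|^2\big),$$
with $c'$ so large that $h=f_0^*+c'$ near $K^*$. The function $m$ is convex, and its partial derivatives are nonnegative with sum $1$. Hence $h$ is convex, and it is $\mathcal C^\infty$ with positive definite Hessian outside $K^*$. Also $h(y)=\frac12|y|^2$ for large $|y|$. The function $f=h^*$ satisfies (a), and (b) for large $R$. □

## 5. Construction of Self-Similar Hamiltonians

Let $\mathcal H(X,Y)$ be finite and concave-convex, and let $\mathcal G=\partial_Y\mathcal H\times(-\tilde\partial_X\mathcal H)$. For the Hamiltonian $t\mathcal H(z/t)$, the substitution $z(t)=tZ(\log t)$ turns (1.2) into
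$$Z'(s)\in\mathcal G(Z(s))-Z(s).\tag{5.1}$$
We will prescribe the points reached by solutions of (5.1) that are bounded in the past.

Let $\Sigma$ be compact with $\pi(\Sigma)$ smoothly cellular, and let $f,R$ have properties (a) and (b) of Lemma 4.2. Write $\Gamma=\operatorname{gph}\partial f$. Choose a radial $\mathcal C^\infty$ function $\rho$ on $\mathbb R^n$, also written $\rho(|x|)$, with bounded gradient and positive definite Hessian, such that
$$\rho(r)=\tfrac12r^2\ \text{ for }r\le R,\qquad\rho'(r)<r\ \text{ for }r>R.\tag{5.2}$$
It suffices to take $\rho''=1$ on $[0,R]$, with $\rho''$ smooth, integrable and strictly between $0$ and $1$ afterwards. Put
$$\mathcal H_0(X,Y)=\big(f^*+\rho-\tfrac12|\cdot|^2\big)(Y)-\big(f+\rho-\tfrac12|\cdot|^2\big)(X).$$
The functions in parentheses equal $f^*$ and $f$ on $RB$, and both equal $\rho$ outside $\frac R2B$. So $\mathcal H_0$ is concave-convex and globally Lipschitz.

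**Proposition 5.1** (solutions bounded in the past). *There is a $\mathcal C^\infty$ function $P$, vanishing on $\Gamma$ and outside $2RB\times2RB$, such that $\frac12\mathcal H_0+P$ is concave-convex and $\mathcal H=\mathcal H_0+P$ has the following properties:*

(a) *every point of $\Sigma$ is a constant solution of* (5.1);

(b) *every bounded solution of* (5.1) *on an interval $(-\infty,s_0]$ has $Z(s_0)\in\Sigma$.*

**Proof.** Let $K,K^*$ be the two projections of $\Sigma$, and let $\Omega=(\mathbb R^n\setminus K)\times(\mathbb R^n\setminus K^*)$. Then $\Gamma\cap\Omega=\Gamma\setminus\Sigma$. On $\Omega$ the function $\mathcal H_0$ is $\mathcal C^\infty$, with negative definite Hessian in $X$ and positive definite Hessian in $Y$.

By Minty's theorem, $X\mapsto X+\nabla f(X)$ is a diffeomorphism of $\mathbb R^n\setminus K$ onto $\mathbb R^n\setminus\pi(\Sigma)$. Apply Lemma 4.1 to $\pi(\Sigma)$ with $r=2R$, and set
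$$u(X)=|\Theta(X+\nabla f(X))|\qquad(X\notin K).$$
This function is $\mathcal C^\infty$ and has no critical points. It equals $2|X|$ for $|X|\ge R$ and is at most $2R$ elsewhere. The sets $\{c_1\le u\le c_2\}$ with $c_1>0$ are compact subsets of $\mathbb R^n\setminus K$.

Let $\Omega'=\Omega\cap\operatorname{int}(2RB\times2RB)$. Choose nonnegative $\chi_j\in\mathcal C_c^\infty(\Omega')$, $j\ge1$, whose positivity sets cover $\Omega'$. Put
$$P_j(X,Y)=-\chi_j(X,Y)\,\langle\nabla u(X),\,Y-\nabla f(X)\rangle .$$
The partial Hessians of $\mathcal H_0$ are uniformly definite on the support of $P_j$. Hence $2^{-j-1}\mathcal H_0+\varepsilon_jP_j$ is concave-convex for small $\varepsilon_j>0$. Require also that all derivatives of $\varepsilon_j\chi_j$ and $\varepsilon_jP_j$ of order at most $j$ be bounded by $2^{-j}$.

Then $\chi=\sum\varepsilon_j\chi_j$ and $P=\sum\varepsilon_jP_j$ are $\mathcal C^\infty$, and $\frac12\mathcal H_0+P$ is concave-convex. The function $P$ vanishes where required, and $\nabla P=0$ outside $\Omega'$. For $Z=(X,Y)\in\Sigma$ we therefore have $\mathcal G(Z)=\partial f^*(Y)\times\partial f(X)\ni Z$. This proves (a).

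Every point of $\Gamma$ either lies in $RB\times RB$, or has $X=Y$ and $\nabla^2f(X)=I$. In both cases, at a point of $\Gamma\setminus\Sigma$ the right side of (5.1) is $(v(X),\nabla^2f(X)v(X))$, where
$$v(X)=\big(\nabla\rho(X)-X\big)-\chi(X,\nabla f(X))\,\nabla u(X).$$
Thus solutions of $X'=v(X)$ lift to solutions $W=(X,\nabla f(X))$ of (5.1).

Both terms of $v$ have nonpositive inner product with $\nabla u$. The first product is negative for $|X|>R$ by (5.2), and the second is negative for $|X|\le R$. So $u$ increases strictly in backward time. Since also $|v(X)|\le|X|+C$, each solution exists in $\mathbb R^n\setminus K$ for all $s\le0$ and is $O(e^{-s})$. It is unbounded. Otherwise it would stay in a compact set on which $\langle\nabla u,v\rangle$ is bounded away from zero, and $u$ would tend to infinity there.

Together with (a), this gives through every point of $\Gamma$ a solution $W$ on $(-\infty,0]$ that stays in $\Gamma$ and satisfies $|W(s)|=O(e^{-s})$.

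Now let $Z$ be a bounded solution, and shift time so that $s_0=0$. Choose $W$ as above with $\pi(W(0))=\pi(Z(0))$. By (3.1), $e^{2s}q(Z-W)$ is nondecreasing. Since $q$ is bounded below on $\Gamma$,
$$e^{2s}q(Z-W)\ge-Ce^{2s}(1+|W|)\to0\qquad\text{as }s\to-\infty .$$
Hence $q(Z(0)-W(0))\ge0$, and (2.1) gives $Z(0)=W(0)$.

If this point were outside $\Sigma$, then $W$ would stay in $\Omega$, where (5.1) is a smooth differential equation. Uniqueness would give $Z=W$ on $(-\infty,0]$, although $W$ is unbounded. This proves (b). □

**Proof of Theorem 2.1, (b) ⇒ (a).** Condition (b) is preserved by dilations. Apply Lemma 4.2 and Proposition 5.1 to $\tau^{-1}\Sigma$, and put
$$H(t,z)=t\,\mathcal H(z/t)\ \text{ for }t>0,\qquad H(0,x,y)=\rho'(\infty)(|y|-|x|).$$
Because $\mathcal H(X,Y)-\rho(Y)+\rho(X)$ is bounded, $H$ satisfies (H1). Because $\mathcal G$ is bounded, a trajectory from the origin has $|z(t)|\le Ct$. It therefore corresponds to a bounded solution of (5.1), and Proposition 5.1(b) gives $z(\tau)\in\Sigma$. Conversely, by Proposition 5.1(a), $t\mapsto tz/\tau$ is a trajectory for each $z\in\Sigma$. □

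**Example 5.2** (a value that needs time dependence). *Let $n=1$, and let $\Sigma$ be the staircase through $(0,0)$, $(0,1)$, $(1,1)$, $(1,2)$, $(2,2)$, $(2,3)$. Then $\Sigma$ satisfies Theorem 2.1(b), but it is not a flow value for any time-independent Hamiltonian satisfying* (H1).

**Proof.** Let $\varphi$ be the lsc convex function with domain $[0,2]$, $\varphi(0)=0$, slope $1$ on $[0,1]$ and slope $2$ on $[1,2]$. Let $\psi$ equal $\varphi^*$ on $[0,3]$ and $\infty$ elsewhere. Then (2.2) holds, and $\pi(\Sigma)=[0,5]$.

A time-independent $H$ is constant along trajectories [10], so it would equal a constant $c$ on $\Sigma$. A convex function on $\mathbb R$ that is constant on a nondegenerate interval has its minimum there. Hence $H(0,\cdot)\ge c$ and $H(2,\cdot)\ge c$, and concavity gives $H\ge c$ on $[0,2]\times\mathbb R$. Likewise $H\le c$ on $\mathbb R\times[1,2]$.

So $G=\{0\}$ on $(0,2)\times(1,2)$, and every trajectory ending there is constant. A flow value then has at most one point in that rectangle, whereas $\Sigma$ has a segment. □

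## 6. Removal of Time Dependence

To turn time into a state variable, we need joint concavity in $(t,x)$. We obtain it by letting the scale grow slowly.

Fix a modulus $\omega$ that is not Osgood. The modulus $\omega_1(r)=\min\{\omega(r),r^{2/3},1\}$ is not Osgood either. Let $k$ be a $\mathcal C^\infty$ probability density supported in $(\frac12,1)$. Then
$$\int\omega_1(rs)k(s)\,ds=r^{-1}\int\omega_1(s)k(s/r)\,ds$$
is a modulus between $\omega_1/2$ and $\omega_1$. Replacing $\omega$ by this smaller modulus, we may assume that $\omega$ is $\mathcal C^\infty$ on $(0,\infty)$ and
$$\omega(r)\le\min\{r^{2/3},1\},\qquad r|\omega'(r)|+r^2|\omega''(r)|\le C\omega(r).\tag{6.1}$$
Set
$$\lambda(r)=\omega(r)/r,\qquad\Phi(r)=\int_0^r\omega,\qquad T(r)=\int_0^r1/\omega .$$
By concavity, $\lambda$ is nonincreasing and $0\le\omega'\le\lambda$. Given $c>0$, define $a=a(t)$ by $T(a)=ct$ for $t\ge0$, and $a=0$ for $t\le0$. Put
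$$N(t,x)=\begin{cases}\Phi(|x|)&\text{if }|x|\ge a,\\ \Phi(a)+\frac12\lambda(a)(|x|^2-a^2)&\text{if }|x|<a.\end{cases}$$

By a *profile* we mean a function
$$\mathcal K(X,Y)=\tfrac12|Y|^2-\tfrac12|X|^2+Q(X,Y),\qquad Q=Q_0(X,Y)+Q_1(X)+Q_2(Y),$$
where $Q_0\in\mathcal C_c^\infty(\operatorname{int}(B\times B))$ and $Q_1,Q_2\in\mathcal C_c^\infty(\operatorname{int}B)$, such that for some $\mu\in(0,1]$
$$\nabla^2_{XX}\mathcal K\le-\mu I,\qquad\nabla^2_{YY}\mathcal K\ge0\qquad\text{on }B\times B.$$
In view of the supports, these inequalities then hold everywhere. For $t\in\mathbb R$ define
$$\hat H(t,x,y)=N(t,y)-N(t,x)+a^2\lambda(a)\,Q(x/a,y/a),\tag{6.2}$$
with the last term omitted when $t\le0$.

**Proposition 6.1** (time as a state variable). *For every profile, every $c>0$ and all large $\kappa$, the function*
$$H\big((x_0,x),(y_0,y)\big)=y_0+\hat H(x_0,x,y)-\tfrac12\kappa x_0^2\tag{6.3}$$
*satisfies* (H1) *and* (H2) *on $\mathbb R^{n+1}\times\mathbb R^{n+1}$ and is of class $\mathcal C^{1,\omega}$.*

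**Proof.** For $t>0$ we have
$$\nabla_xN=\lambda(\max\{a,|x|\})\,x,\qquad\partial_tN=\tfrac12\lambda'(a)\,\dot a\,\min\{|x|^2-a^2,0\}.$$
So $\hat H$ has a locally Lipschitz gradient for $t>0$, and it is $\mathcal C^\infty$ there off the hypersurfaces $|x|=a$ and $|y|=a$.

Abbreviate $\lambda(a)$ to $\lambda$. By (6.1),
$$\dot a=ca\lambda,\qquad|\ddot a|\le Ca\lambda^2,\qquad a|\lambda'(a)|+a^2|\lambda''(a)|\le C\lambda .$$
Each term of $Q$ has compact support in the variables on which it depends. Differentiating (6.2) therefore gives, uniformly in $z$,
$$|\hat H(t,z)-\hat H(0,z)|\le Ca^2\lambda,\quad|\nabla_z\hat H(t,z)-\nabla_z\hat H(0,z)|\le Ca\lambda,\quad|\partial_t\hat H|\le Ca^2\lambda^2,\tag{6.4}$$
and, off the two hypersurfaces,
$$|\partial_t\nabla_z\hat H|\le Ca\lambda^2,\qquad|\partial_t^2\hat H|\le Ca^2\lambda^3 .\tag{6.5}$$
Here $a\lambda=\omega(a)$ is at most $1$ and tends to $0$ with $t$. By (6.4), $\hat H$ is $\mathcal C^1$ across $t=0$ and has bounded gradient. The growth conditions in (H2) follow.

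By (6.1), both $a\lambda^2=\omega(a)^2/a$ and $a^2\lambda^3=\omega(a)^3/a$ are at most $1$. By (6.5), then, $\partial_t\hat H$ is Lipschitz in all variables and $\nabla_z\hat H$ is Lipschitz in $t$.

Next consider the variation of $\nabla_z\hat H$ over a distance $\delta$ in $z$. The last term of (6.2) contributes at most $C\min\{\omega(a),\lambda(a)\delta\}\le C\omega(\delta)$. For $N$ we have $|\nabla_xN|\le\omega(|x|)$ and, almost everywhere, $\|\nabla_x^2N\|\le\lambda(|x|)$. Let $|x-x'|\le\delta$. If $|x|\le2\delta$, both gradients have norm at most $\omega(3\delta)\le3\omega(\delta)$. Otherwise the segment $[x,x']$ lies outside $\delta B$, and the gradients differ by at most $\lambda(\delta)\delta=\omega(\delta)$. Thus $H$ is of class $\mathcal C^{1,\omega}$.

The Hessian of $\hat H$ in $y$ is $\lambda\nabla^2_{YY}\mathcal K$ for $|y|<a$. For $|y|>a$ it is that of the convex function $\Phi(|y|)$. So $H$ is convex in $(y_0,y)$.

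For concavity, fix $y$ and evaluate the Hessian in $(t,x)$ on a vector $(\sigma,\xi)$, for $t>0$. Where $|x|>a$, the mixed derivative vanishes and the $x$-Hessian is nonpositive, so the result is at most $C\sigma^2$. Where $|x|<a$, it is at most
$$Ca^2\lambda^3\sigma^2+2Ca\lambda^2|\sigma||\xi|-\mu\lambda|\xi|^2\ \le\ (C+C^2/\mu)\,a^2\lambda^3\sigma^2 .$$
Take $\kappa\ge C+C^2/\mu$. Then $\hat H-\frac12\kappa t^2$ is concave in $(t,x)$ on $\{t>0\}$, since its gradient is locally Lipschitz and its Hessian is nonpositive almost everywhere. It is plainly concave on $\{t\le0\}$. Being $\mathcal C^1$, it is concave on the whole space. □

A trajectory of (6.3) from the origin has $x_0(t)=t$. Its component $z=(x,y)$ can be any trajectory of $\hat H$ from the origin, and conservation of $H$ gives
$$y_0(t)=\tfrac12\kappa t^2-\hat H(t,z(t)).\tag{6.6}$$
On $aB\times aB$ we have $\hat H=a^2\lambda(a)\mathcal K(z/a)$. In that region, the substitution $z=aZ(\log a)$ turns the equations for $z$ into
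$$Z'=c^{-1}\big(\nabla_Y\mathcal K(Z),-\nabla_X\mathcal K(Z)\big)-Z.\tag{6.7}$$

**Proof of Theorem 2.3.** After a dilation, which is absorbed in $b(\tau)$, assume $K\subset\frac18B$. Apply Proposition 5.1 with $\Sigma=\Delta(K)$, $f=\frac12|\cdot|^2$ and $R=\frac14$. Choose $\rho$ so that in addition $\rho'(r)=r/2$ on $[\frac34,1]$. This only requires $\rho''=\frac12$ on that interval and $\int_{1/4}^{3/4}\rho''=\frac18$. We obtain
$$\mathcal H(X,Y)=\rho(Y)-\rho(X)+P(X,Y).$$

The function $2\rho-\frac12|\cdot|^2$ is constant for $\frac34\le|Y|\le1$. Subtract this constant and extend by zero outside $B$ to get $Q_2$. Let $Q_1=-Q_2$ and $Q_0=2P$. Then $\mathcal K=2\mathcal H$ on $B\times B$. This is a profile, because $2\mathcal H-\mathcal H_0$ is concave-convex and $\nabla^2\rho$ is positive definite. Take $c=2$ and define $H$ by (6.3). Equation (6.7) then coincides with (5.1) on $B\times B$.

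We claim that every trajectory of $\hat H$ from the origin stays in $aB\times aB$. Let $r(t)=\max\{|x(t)|,|y(t)|\}$. Where $r>a$, the term $Q_0$ is absent. There $|\dot x|$ equals $\omega(|y|)$ if $|y|\ge a$, and it equals $2\rho'(|y|/a)\,\omega(a)\le\omega(a)$ otherwise. The corresponding bounds hold for $|\dot y|$, so $\dot r\le\omega(r)$. Hence $T(r(t))-2t$ is decreasing wherever it is positive. It starts at $0$, so $r\le a$ throughout.

Such a trajectory thus yields a bounded solution of (5.1), and Proposition 5.1(b) gives $z(\tau)\in a(\tau)\Delta(K)$. By Proposition 5.1(a), every point of this set is reached. Finally $\hat H$ vanishes where $x=y$, so (6.6) gives (2.3). □

**Proof of Corollary 2.4.** A nonempty bounded value is homeomorphic to its image under $\pi$, which is cellular by Theorem 2.1. It is therefore compact, finite-dimensional and cell-like.

Conversely, a finite-dimensional compact metric space embeds in some $\mathbb R^m$ with $m\ge4$. If it is cell-like, its image is cellular in $\mathbb R^{m+1}$ [12; §18, Corollary 5A]. Since $m+1\ne4$, the image is smoothly cellular, as shown in §4. Apply Theorem 2.3. □

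## 7. Differentiability of Value Functions

A profile that is flat in $Y$ near the origin lets the dual arc branch while the primal arc does not. This produces a corner in $V_\tau$.

**Proof of Theorem 2.5(b).** Use §6 with $n-1$ in place of $n$. Choose a radial convex $\mathcal C^\infty$ function $h$ that is constant on $\frac14B$, has positive definite Hessian outside that ball, and equals $\frac12|Y|^2$ for $|Y|\ge\frac34$. Let $\chi$ be $\mathcal C^\infty$, equal to $1$ on $\frac12B$ and supported in $\frac34B$. Put
$$\mathcal K(X,Y)=h(Y)-\tfrac12|X|^2-c\,\chi(X)\chi(Y)\langle X,Y\rangle .$$
For small $c>0$ we have $\nabla^2_{XX}\mathcal K\le-\frac12I$. The $Y$-Hessian of the last term vanishes unless $\frac12\le|Y|\le\frac34$, and there $\nabla^2h$ is uniformly positive definite. So $\mathcal K$ is a profile for small $c$. Apply Proposition 6.1 with this same $c$.

At a point $(0,Y)$ with $|Y|\le\frac14$ we have $\nabla_Y\mathcal K=0$ and $-\nabla_X\mathcal K=cY$. These points are constant solutions of (6.7). They give trajectories from the origin with
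$$x_0=t,\qquad x=0,\qquad y_0=\tfrac12\kappa t^2-a^2\lambda(a)h(0),\qquad y=a(t)Y.$$
The origin belongs to $\operatorname{gph}\partial g$. By (1.3), $\partial V_\tau(\tau,0)$ contains $\{y_0(\tau)\}\times\frac14a(\tau)B$. □

**Proof of Theorem 2.5(a).** The function $V$ is finite by [1; 7.6]. By [1; 2.5 and 7.3], it suffices to show that each $\partial V_\tau(\xi)$ is a singleton.

Let $\eta_1,\eta_2\in\partial V_\tau(\xi)$. By (1.3) there are trajectories $(x_i,y_i)$ from $\operatorname{gph}\nabla g$ to $(\xi,\eta_i)$. According to [1; 6.3], the trajectories from $\operatorname{gph}\partial g$ to a given point of $\operatorname{gph}\partial V_\tau$ are exactly the pairs formed by an optimal primal arc and an optimal dual arc. Hence $(x_1,y_2)$ is such a trajectory too.

Write $x=x_1$. The trajectories $(x,y_1)$ and $(x,y_2)$ both start at $(x(0),\nabla g(x(0)))$. If $\omega$ is Osgood they coincide, so $\eta_1=\eta_2$.

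Now let $n=1$ and $H\in\mathcal C^1$, and suppose $\eta_1\ne\eta_2$. Let $t_0$ be the last time at which $y_1=y_2$. By conservation of $H$, the convex function $H(x(t),\cdot)$ has the same value at $y_1(t)$ and $y_2(t)$. It also has the same derivative $\dot x(t)$ at both points. So $\dot x(t)=0$ for $t>t_0$. On $[t_0,\tau]$ we therefore have $x\equiv\xi$, and both $y_i$ lie in the interval $I=\operatorname{argmin}H(\xi,\cdot)$.

On $I$, the quotient $(H(\xi+\varepsilon,y)-H(\xi,y))/\varepsilon$ is convex in $y$ for $\varepsilon>0$ and concave for $\varepsilon<0$. Its limit $\nabla_xH(\xi,y)$ is thus affine on $I$. It follows that $y_1-y_2$ solves a homogeneous linear equation on $[t_0,\tau]$ and vanishes at $t_0$. This contradicts $\eta_1\ne\eta_2$. □
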